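# The exact curvature threshold for global optimality in a constrained and non-smooth hydrothermal problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Optimal control; Sufficient conditions; Quasiconvexity; Opial's inequality; Hydrothermal optimization

**Abstract.** We study a hydrothermal problem with one hydro-plant, power limits and no bounds on the stored volume. The production function is piecewise $C^2$, with concave corners along finitely many curves. We show that the plant and the horizon determine a constant $\Gamma$ with the following property. The necessary coordination condition of Bayón, Grau, Ruiz and Suárez characterizes the global minima for all demands, volumes and thermal costs with $\Psi'>0$ and $\Psi''\ge\gamma\Psi'$ if and only if $\gamma\ge\Gamma$. For $\gamma>\Gamma$ the minimizer is unique and satisfies a global quadratic growth estimate. For variable-head pumped storage with a non-vanishing derivative of the efficiency, we compute $\Gamma$ to leading order in the horizon, with explicit error bounds. We then justify the shooting method above the threshold and treat an example.

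## 1. Introduction

A thermal plant with cost function $\Psi$ and a hydro-plant must together meet a demand $P_d(t)$ on $[0,T]$. Let $z(t)$ be the volume discharged by time $t$ and $H(t,z,z')$ the hydraulic power, which is negative during pumping. With $H_s(t)=\min\{H_{\max},P_d(t)\}$, the problem $(P)$ is

$$\min F(z)=\int_0^T\Psi[P_d(t)-H(t,z(t),z'(t))]\,dt=\int_0^TL(t,z(t),z'(t))\,dt,$$

$$z(0)=0,\qquad z(T)=b,\qquad H_{\min}\le H(t,z(t),z'(t))\le H_s(t).$$

Bayón, Grau, Ruiz and Suárez [1] studied $(P)$ for piecewise $C^1$ functions when $L_{z'}$ jumps at $z'=0$. They assumed that $\Psi$ is strictly increasing and strictly convex, that $H_{z'}>0$ and $H_z(t,z,0)=0$, and that $L_{z'}$ is strictly increasing in $z'$. Their main result concerns the coordination function

$$\mathbb Y_q(t)=-L_{z'}(t,q,q')\exp\Big[-\int_0^t\frac{H_z}{H_{z'}}(s,q,q')\,ds\Big]$$

and its one-sided versions $\mathbb Y_q^\pm$.

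**Theorem 1** ([1, Theorem 3]). *For every solution $q$ of $(P)$ there is $K>0$ with the following properties. Where $q'=0$, one has $\mathbb Y_q^+\le K\le\mathbb Y_q^-$. Where $q'\ne0$, one has $\mathbb Y_q\le K$, $\mathbb Y_q=K$ or $\mathbb Y_q\ge K$ according as $H=H_{\min}$, $H_{\min}<H<H_s$ or $H=H_s$.*

The same authors later obtained a necessary condition for corners along a curve $z'=f(t,z)$ [2]. General necessary conditions for constrained non-smooth problems are given by Clarke and de Pinho [3] and by Dolgopolik [4]. These results do not decide whether a schedule satisfying them is optimal. The question is substantial because the usual models of $H$ contain the product $zz'$, so $(P)$ is not convex.

The standard sufficient conditions require convexity properties of the Hamiltonian [5], or give local optimality from a Riccati inequality [6]. For a hydrothermal model with a volume-dependent production coefficient, Bortolossi, Pereira and Tomei [7] proved existence and, under further hypotheses, uniqueness within a special class of operations. Picarelli and Vargiolu [8] treat stochastic pumped storage with head-independent production by dynamic programming.

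Here we determine exactly which lower bound on $\Psi''/\Psi'$ makes the converse of Theorem 1 true for all data. We need two derivatives on each smooth piece of $H$, one more than in [1]. We allow finitely many corner curves, Lipschitz competitors and arbitrary shut-down sets. The threshold $\Gamma$ is always finite. For a plant that generates $h(S)$ and consumes $m(S)>h(S)$ per unit of water at stored volume $S$, with $(h/m)'(S_0)\ne0$ at the initial volume, we find

$$\Gamma=\frac{T\,|(\log(h/m))'(S_0)|}{4\sqrt{h(S_0)m(S_0)}}\,(1+O(T))\qquad(T\to0).\tag{1.1}$$

In particular, convexity of $\Psi$ alone does not give the converse, even for the plant studied in [1]. To our knowledge, neither the threshold theorem nor (1.1) has appeared before.

Three classical ideas enter the proofs. The comparison of a function with exponentials through $\Psi''/\Psi'$ goes back to Pratt [9]. The passage from a Hessian condition on tangent directions to quasiconvexity is known for smooth functions (see Crouzeix and Ferland [10]), and we prove the non-smooth version that we need. The constant in (1.1) comes from a variant of Opial's inequality [11].

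## 2. Mathematical statement and resolution of the problem

Put $I=[H_{\min},H_{\max}]$ and $R=H_{\max}-H_{\min}>0$. We make the following assumptions.

**(H1)** There are open intervals $J\ni0$ and $V$, functions $H^0,\dots,H^n$ on $[0,T]\times J\times V$, and functions $f_1<\dots<f_n$ from $[0,T]\times J$ to $V$, such that

$$H=H^j\quad\text{when}\quad f_j(t,z)\le z'\le f_{j+1}(t,z)\qquad(f_0=-\infty,\ f_{n+1}=+\infty).$$

At such points we call $j$ *active*. The $H^j$ and their derivatives up to order two in $(z,z')$ are continuous, as are $f_j$ and $\partial_zf_j$. Moreover $H^j_{z'}>0$, and $H^{j-1}_{z'}>H^j_{z'}$ on $z'=f_j$.

**(H2)** The range of $H(t,z,\cdot)$ contains $I$. If $g(t,z,\cdot)$ denotes the inverse function, the solutions of

$$z'=g(t,z,u(t)),\qquad z(0)=0\tag{2.1}$$

with $u\equiv H_{\min}$ and $u\equiv H_{\max}$ remain in $J$ on $[0,T]$.

**(H3)** $P_d\ge H_{\min}$ is continuous, $\Psi\in C^1[0,\infty)$, and $\Psi'>0$.

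A *control* is a measurable function $u:[0,T]\to I$. Its *schedule* is the Lipschitz solution $z$ of (2.1), and we put $W(u)=z(T)$. By comparison, all schedules stay in one compact subinterval of $J$, and $W$ is non-decreasing. By Gronwall's lemma, $u\mapsto z$ is Lipschitz from $L^1$ to $C[0,T]$.

For a schedule $z$ we write $u_z=H(t,z,z')$ and $P_z=P_d-u_z$. We pose $(P)$ on the set $\Theta$ of schedules with $z(T)=b$ and $u_z\le H_s$ a.e. A *solution* always means a global minimizer.

A *selection* along a schedule $q$ is a measurable pair $(\xi,\eta)$ that lies, for a.e. $t$, in the convex hull of the vectors $(H^j_z,H^j_{z'})(t,q,q')$ with $j$ active. Given a selection, set

$$\lambda(t)=\exp\int_0^t\frac{\xi}{\eta}\,ds,\qquad w=\frac{\lambda}{\eta},\qquad \mathbb Y_q=\frac{\Psi'(P_q)}{w}.$$

The functions $\lambda^{\pm1}$, $w^{\pm1}$ and $\lambda'$ are bounded uniformly over all schedules and selections. Every Lipschitz function $\zeta$ satisfies

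$$(\lambda\zeta)'=w(\xi\zeta+\eta\zeta').\tag{2.2}$$

**Definition 1.** A schedule $q\in\Theta$ is *coordinated* if, for some selection and some $K>0$,

$$\mathbb Y_q\ge K\ \text{ a.e. on }\{u_q>H_{\min}\},\qquad \mathbb Y_q\le K\ \text{ a.e. on }\{u_q<H_s\}.\tag{2.3}$$

If $n=1$, $f_1=0$, $H(t,z,0)=0$ and $H_{\min}<0<H_s$, this is the condition of Theorem 1, read almost everywhere.

Call a schedule *regular* if its control takes values in a compact subset of the interior of $I$ and $z'\ne f_j(t,z)$ a.e. for $1\le j\le n$. Its selection is then unique. Along a regular schedule define

$$\mathcal N_z(\zeta)=\int_0^Tw\,(H_{zz}\zeta^2+2H_{zz'}\zeta\zeta'+H_{z'z'}\zeta'^2)\,dt,\qquad \mathcal D_z(\zeta)=\int_0^Tw\,(H_z\zeta+H_{z'}\zeta')^2\,dt.$$

**Definition 2.** The *critical curvature* is $\Gamma=\sup\mathcal N_z(\zeta)/\mathcal D_z(\zeta)$. The supremum is over regular schedules $z$ and non-zero Lipschitz functions $\zeta$ with $\zeta(0)=\zeta(T)=0$.

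This constant depends only on $H$, $I$ and $T$. It is a real number. Indeed, regular schedules exist by Step 2 below. Also, (2.2) gives $\mathcal D_z(\zeta)=\int((\lambda\zeta)')^2/w$, so Poincaré's inequality yields $|\mathcal N_z|\le C\mathcal D_z$ uniformly in $z$.

For $\gamma\in\mathbb R$ put

$$\varphi_\gamma(s)=\int_0^se^{\gamma r}dr,\qquad \mathcal E_\gamma(P,\tilde P)=\Psi(\tilde P)-\Psi(P)-\Psi'(P)\,\varphi_\gamma(\tilde P-P).$$

We say that $\Psi$ has *curvature at least $\gamma$* if $e^{-\gamma P}\Psi'(P)$ is non-decreasing on $[0,\max P_d-H_{\min}]$. For a $C^2$ cost this means $\Psi''\ge\gamma\Psi'$ there. It implies $\mathcal E_\gamma\ge0$ on that interval, because

$$\mathcal E_\gamma(P,\tilde P)=\int_P^{\tilde P}e^{\gamma r}\big[e^{-\gamma r}\Psi'(r)-e^{-\gamma P}\Psi'(P)\big]dr.\tag{2.4}$$

**Theorem 2.** *Assume (H1) and (H2). In (i)–(iii), assume also (H3) and $\Theta\neq\emptyset$.*

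*(i) Every solution of $(P)$ is coordinated. If $L(t,z,\cdot)$ is strictly convex on the admissible rates, every coordinated schedule is $C^1$.*

*(ii) If $q$ is coordinated, then, with no convexity assumption on $\Psi$,*

$$F(z)-F(q)\ge\int_0^T\mathcal E_\Gamma(P_q,P_z)\,dt\qquad\forall z\in\Theta.\tag{2.5}$$

*(iii) If $\Psi$ has curvature at least $\gamma\ge\Gamma$, then $(P)$ has a solution, and its solutions are exactly the coordinated schedules. Every solution $q$ satisfies*

$$F(z)-F(q)\ge\frac{\gamma-\Gamma}{2}\,e^{-R\max\{|\gamma|,|\Gamma|\}}\int_0^T\Psi'(P_q)(P_z-P_q)^2dt\qquad\forall z\in\Theta.\tag{2.6}$$

*In particular, the solution is unique if $\gamma>\Gamma$.*

*(iv) If $\gamma<\Gamma$, there are a smooth cost with $\Psi'>0$ and curvature at least $\gamma$, a continuous demand $P_d\ge H_{\max}$ and a volume $b$ for which some coordinated $C^1$ schedule costs strictly more than another $C^1$ schedule in $\Theta$. If $\Gamma>0$, such a demand and volume also exist for each $C^2$ cost satisfying $\Psi'>0$, $\Psi''>0$, $\Psi'(\infty)=\infty$ and $\limsup_{P\to\infty}\Psi''/\Psi'<\Gamma$.*

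The last class contains every strictly convex quadratic cost with $\Psi'(0)>0$. Part (i) is known in substance [1–3], and we prove it to cover the present class of schedules. The new statements are (ii)–(iv).

**Proof.** Let $g^j$ be the inverse of $H^j$ in its last variable, and let $k_j(t,z)=H(t,z,f_j(t,z))$. Then $g^j_u=1/H^j_{z'}$ and $g^j_z=-H^j_z/H^j_{z'}$. Selections therefore correspond to measurable weights $\omega_j\ge0$, supported on the active indices and summing to one, through

$$\sum_j\omega_j\,(g^j_z,g^j_u)=(-\xi/\eta,\,1/\eta).\tag{2.7}$$

Explicitly, if $(\xi,\eta)$ has convex coefficients $c_j$, then $\omega_j=c_jH^j_{z'}/\eta$.

By the corner inequality in (H1), near any point $g$ is the maximum of the branches $g^j$ active at that point. By compactness, a branch active at a point of a schedule is defined and satisfies $g^j\le g$ within a fixed distance of that point.

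For $\gamma\in\mathbb R$ we use the increasing change of control variable $X(u)=-\varphi_\gamma(-u)$, for which $X'(u)=e^{-\gamma u}$.

*Step 1: Smooth minorants of $W$.* Let $q$ be a schedule with a selection, let $d\in L^\infty$, and put $u_s=X^{-1}(X(u_q)+sd)$. For small $|s|$, solve

$$y_s'=\sum_j\omega_j(t)\,g^j(t,y_s,u_s),\qquad y_s(0)=0,$$

with the weights held fixed, and set $\tilde\psi(s)=y_s(T)$. By differentiable dependence on parameters, $\tilde\psi$ is $C^2$. Both $\tilde\psi''(0)$ and the Lipschitz norm of $\zeta=\partial_sy_s|_{s=0}$ are bounded in terms of $\|d\|_\infty$, $\gamma$ and the plant.

Since $y_s'\le g(t,y_s,u_s)$, comparison gives

$$\tilde\psi(0)=W(u_q),\qquad \tilde\psi(s)\le W(u_s)\quad\text{whenever }|s|\text{ is small and }u_s\text{ is a control}.\tag{2.8}$$

Let dots denote derivatives in $s$ at $0$. By (2.7), $\xi\zeta+\eta\zeta'=\dot u$. Hence, by (2.2),

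$$\lambda(T)\,\tilde\psi'(0)=\int_0^Tw\,\dot u\,dt.\tag{2.9}$$

Taking $\gamma=0$ and $d=1$ shows in particular that $W(u+c)$ is strictly increasing in the constant $c$.

If $q$ is regular, with active index $j(t)$, then $H^{j(t)}(t,y_s,y_s')=u_s$. Differentiate this twice, multiply by $w$ and integrate. Using (2.2) and $\ddot u=\gamma\dot u^2$, we obtain

$$\lambda(T)\,\tilde\psi''(0)=\gamma\mathcal D_q(\zeta)-\mathcal N_q(\zeta).$$

For $\gamma\ge\Gamma$, the quadratic form on the right is non-negative at $\zeta-\zeta(T)t/T$. Expand it there, and use $\zeta(T)=\tilde\psi'(0)$ and the bound on $\zeta$. This gives

$$\tilde\psi''(0)\ge-C\,|\tilde\psi'(0)|\qquad(q\text{ regular},\ \gamma\ge\Gamma),\tag{2.10}$$

where $C$ depends only on $\|d\|_\infty$, $\gamma$ and the plant.

*Step 2: Almost every translate of a segment avoids the corners.* Let $u^0,u^1$ take values in a compact subset of the interior of $I$. For $s\in[0,1]$ and small $|c|$, put

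$$x_{s,c}=(1-s)X(u^0)+sX(u^1)+ce^{\Lambda t},$$

and let $z_{s,c}$ be the schedule of $X^{-1}(x_{s,c})$. Here $\Lambda>C_0+C_0^2$, where $C_0$ is a Lipschitz constant, on the relevant compact set, for $g(t,z,X^{-1}(x))$ in $(z,x)$ and for $X(k_j(t,z))$ in $z$.

For $c<\tilde c$, Gronwall's lemma gives

$$|z_{s,\tilde c}(t)-z_{s,c}(t)|\le\frac{C_0}{\Lambda-C_0}(\tilde c-c)e^{\Lambda t}.$$

Thus $x_{s,c}(t)-X(k_j(t,z_{s,c}(t)))$ is strictly increasing in $c$, and for each $(t,s,j)$ it vanishes for at most one $c$. By Fubini's theorem, for a.e. $c$ the schedule $z_{s,c}$ is regular for a.e. $s$.

*Step 3: If $\gamma\ge\Gamma$, then $W\circ X^{-1}$ is quasiconvex.* Fix one of these values of $c$ and let $\psi(s)=z_{s,c}(T)$. By Step 1, the continuous function $\psi$ is touched from below at every $s\in(0,1)$ by a $C^2$ function whose second derivative at $s$ exceeds a fixed constant $-C_1$. Hence $\psi+C_1s^2/2$ is convex. Otherwise, after subtracting an affine function, it would have an interior maximum, and its minorant would have a local maximum there with positive second derivative.

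It follows that the right derivative $p$ of $\psi$ is right-continuous and locally of bounded variation, and that the singular part of $dp$ is non-negative. For a.e. $s$, the function $\psi$ has a second-order expansion and $z_{s,c}$ is regular. At such a point the minorant has the same first derivative as $\psi$ and no larger second derivative. By (2.10),

$$dp\ge-C|p|\,ds\quad\text{as measures on }(0,1).$$

So $e^{Cs}p(s)$ is non-decreasing on every interval where $p>0$. Since $p$ has no downward jumps, once it is positive it stays positive. Therefore $\psi(s)\le\max\{\psi(0),\psi(1)\}$.

Now let $c\to0$, and approximate arbitrary controls uniformly by interior ones. We conclude that, for all controls $u^0,u^1$ and all $s\in[0,1]$,

$$W\big(X^{-1}((1-s)X(u^0)+sX(u^1))\big)\le\max\{W(u^0),W(u^1)\}.\tag{2.11}$$

*Step 4: Proof of (ii).* Take $\gamma=\Gamma$. Apply Step 1 with the selection in (2.3) and $d=X(u_z)-X(u_q)$. Then $\dot u=-\varphi_\Gamma(u_q-u_z)$. By (2.8) and (2.11), $\tilde\psi(s)\le b=\tilde\psi(0)$ for small $s>0$. Hence (2.9) gives

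$$\int_0^Tw\,\varphi_\Gamma(u_q-u_z)\,dt\ge0.$$

By (2.3), $\Psi'(P_q)\ge Kw$ where $u_q>u_z$, and $\Psi'(P_q)\le Kw$ where $u_q<u_z$. Since $u_q-u_z=P_z-P_q$, we get

$$\int_0^T\Psi'(P_q)\,\varphi_\Gamma(P_z-P_q)\,dt\ge K\int_0^Tw\,\varphi_\Gamma(u_q-u_z)\,dt\ge0.$$

This is (2.5).

*Step 5: Proof of (i).* Let $\mathcal U$ be the set of controls with $u\le H_s$. As $\Theta\ne\emptyset$, we have $W(H_s)\ge b$. Moving $u$ along the segment towards $H_s$ shows that:

$(*)$ If $u\in\mathcal U$ and $W(u)\le b$, some element of $\Theta$ costs no more than $u$.

Let $q$ be a solution, and let $\mathcal M\subset L^2$ consist of the functions $w/\lambda(T)$ for all selections along $q$. By (2.7), these are the functions $\sum_j\mu_jg^j_u$ with $\mu_j=\omega_j\lambda/\lambda(T)$. The possible families $(\mu_j)$ are exactly the non-negative $L^2$ families, supported on the active indices, that satisfy

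$$\sum_j\mu_j(t)=1+\int_t^T\sum_j\mu_jg^j_z\,ds.$$

They form a closed convex set, which is bounded by Gronwall's lemma. So $\mathcal M$ is convex and weakly compact, and so is $\mathcal C=\operatorname{co}(\mathcal M\cup\{-\Psi'(P_q)\})$.

Fix $u\in\mathcal U$, put $d=u-u_q$, and let $z_s$ be the schedule of $u_q+sd$. The quotients $(z_s-q)/s$ are uniformly Lipschitz. By dominated convergence, each of their uniform limits as $s\downarrow0$ is the unique solution of

$$\zeta'=\max_{j\text{ active}}(g^j_z\zeta+g^j_ud),\qquad\zeta(0)=0.$$

Choosing the least maximizing index shows that the directional derivative $\zeta(T)$ of $W$ equals $\int\chi d$ for some $\chi\in\mathcal M$. By $(*)$, it cannot be negative together with the derivative $-\int\Psi'(P_q)d$ of the cost. Thus $\max_{\chi\in\mathcal C}\int\chi(u-u_q)\ge0$ for every $u\in\mathcal U$.

By the minimax theorem [12], maximum and infimum may be exchanged for a separately continuous bilinear form on a product of convex sets when the set of the maximizing variable is compact. Hence a single

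$$\chi=-\theta\Psi'(P_q)+(1-\theta)w/\lambda(T),\qquad 0\le\theta\le1,$$

works for all $u\in\mathcal U$. This forces $\chi\le0$ a.e. on $\{u_q>H_{\min}\}$ and $\chi\ge0$ a.e. on $\{u_q<H_s\}$. If $0<\theta<1$, we obtain (2.3) with $K=(1-\theta)/(\theta\lambda(T))$. If $\theta=0$, then $u_q=H_{\min}$ a.e. and any large $K$ works. If $\theta=1$, then $u_q=H_s$ a.e. and any small $K>0$ works.

Finally, suppose that $L$ is strictly convex in $z'$ and that $q$ is coordinated. Then $-\Psi'(P_q)\eta$ is a subgradient of $L(t,q,\cdot)$ at $q'$. By (2.3), $q'(t)$ is a.e. the unique minimizer of $L(t,q(t),v)+K\lambda(t)v$ over $g(t,q,H_{\min})\le v\le g(t,q,H_s)$. The function and the endpoints are continuous in $t$, so the minimizer is too. Hence $q\in C^1$.

*Step 6: Proof of (iii).* By (2.11), the set $\{X(u):u\in\mathcal U,\ W(u)\le b\}$ is convex. It is also non-empty, closed and bounded in $L^2$. In the variable $x=X(u)$, the integrand $\Psi(P_d-u)$ has derivative

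$$-e^{\gamma P_d}\,\big[e^{-\gamma P}\Psi'(P)\big]_{P=P_d-u},$$

which is non-decreasing in $x$. The cost is therefore convex and continuous on this set and attains its minimum. By $(*)$, $(P)$ has a solution.

Next, $\mathcal E_\Gamma=\mathcal E_\gamma+\Psi'(P)(\varphi_\gamma-\varphi_\Gamma)(\tilde P-P)$ and $\mathcal E_\gamma\ge0$. For $|s|\le R$ and every real $\tau$,

$$\partial_\tau\varphi_\tau(s)=\int_0^sre^{\tau r}dr\ge\tfrac12e^{-R|\tau|}s^2.$$

Integrating over $\Gamma\le\tau\le\gamma$ and using (2.5) gives (2.6) for every coordinated $q$. Together with (i), this proves (iii).

*Step 7: Proof of (iv).* Let $\gamma<\Gamma$. We first construct $C^1$ schedules $q,y$ and a continuous selection along $q$ such that

$$y(T)=q(T),\qquad\int_0^Tw\,\varphi_\gamma(u_q-u_y)\,dt<0.\tag{2.12}$$

(a) Choose a regular $z$ and a Lipschitz $\zeta$ vanishing at both ends with $\mathcal N_z(\zeta)>\gamma\mathcal D_z(\zeta)$. We may assume that $u_z$ stays a positive distance from all the $k_j(t,z)$. To see this, let $A_\delta$ be the set of times at which the distance is less than $\delta$, and add $2\delta$ to $u_z$ on $A_\delta$. Since $|A_\delta|\to0$, the schedule changes by $O(\delta|A_\delta|)=o(\delta)$. The $k_j$ are uniformly separated, so for small $\delta$ the new distance is at least $\delta/2$. The active index is unchanged off $A_\delta$, and the strict inequality persists by dominated convergence.

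(b) For small $\epsilon$, the function $\bar y=z+\epsilon\zeta$ is then a schedule with the same active indices as $z$. Its control stays in a compact subset of the interior of $I$. In Taylor's formula the first-order term vanishes by (2.2), so for small $\epsilon\neq0$

$$\int_0^Tw\,\varphi_\gamma(u_z-u_{\bar y})\,dt=\frac{\epsilon^2}{2}\big(\gamma\mathcal D_z(\zeta)-\mathcal N_z(\zeta)\big)+o(\epsilon^2)<0.$$

Fix such an $\epsilon$.

(c) To make the data continuous, we let the schedule pause on each corner while the weights change. Fix a small $\rho>0$. Put $\sigma_0=1$, $\sigma_{n+1}=0$ and, for $1\le j\le n$,

$$\sigma_j(t,z,r)=\min\Big\{1,\max\Big\{0,\frac{r-k_j(t,z)}{\rho}-(j-1)\Big\}\Big\}.$$

Define

$$U=r-\rho\sum_{j=1}^n\sigma_j,\qquad\omega_j=\sigma_j-\sigma_{j+1}\quad(0\le j\le n).$$

These functions are continuous, and Lipschitz in $(z,r)$. For $k_j+(j-1)\rho\le r\le k_j+j\rho$ we have $U=k_j$, and the weight is shared by $j-1$ and $j$. For $k_j+j\rho\le r\le k_{j+1}+j\rho$ we have $U=r-j\rho$ and $\omega_j=1$, where $k_0=-\infty$ and $k_{n+1}=+\infty$. So the weights are always supported on the indices active at $(t,z,U)$.

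The schedule $z$ and its selection correspond to $r(t)=u_z(t)+\rho j(t)$, where $j(t)$ is the active index. Take continuous $r_\nu\to r$ a.e., with values between the essential bounds of $r$. Since $\rho$ is small, $U(t,\cdot,r_\nu)$ has values in $I$. Solve

$$q_\nu'=g(t,q_\nu,U(t,q_\nu,r_\nu)),\qquad q_\nu(0)=0.$$

The $q_\nu$ are $C^1$ schedules with continuous selections, given by (2.7). By Gronwall's lemma, $q_\nu\to z$ uniformly. Hence $u_{q_\nu}\to u_z$ and $w_\nu\to w$ boundedly a.e.

Take also continuous $v_\nu\to u_{\bar y}$ a.e., with values in a fixed compact subset of the interior of $I$. Since $W$ is continuous and $W(u_{\bar y}+c)$ is strictly increasing in $c$, there are constants $c_\nu\to0$ with $W(v_\nu+c_\nu)=q_\nu(T)$. For large $\nu$, the schedule $q=q_\nu$ and the schedule $y$ of $v_\nu+c_\nu$ satisfy (2.12).

(d) For the first assertion of (iv), increase $\gamma$ slightly if necessary so that $\gamma\neq0$, and take $\Psi=\varphi_\gamma$ and $P_0=0$. For the second, choose $\gamma<\Gamma$ and $P_0\ge0$ with $\Psi''\le\gamma\Psi'$ on $[P_0,\infty)$. In both cases (2.4) gives $\mathcal E_\gamma\le0$ on $[P_0,\infty)^2$.

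Take $q,y$ as in (2.12) for this $\gamma$. Choose $K>0$ so that $(\Psi')^{-1}(Kw(t))$ is defined and at least $P_0+R$ for all $t$. Set

$$P_d=u_q+(\Psi')^{-1}(Kw),\qquad b=q(T).$$

Then $P_d\ge H_{\max}$ is continuous, $q,y\in\Theta$, $P_y\ge P_0$ and $\mathbb Y_q\equiv K$. So $q$ is coordinated, but

$$F(y)-F(q)\le K\int_0^Tw\,\varphi_\gamma(u_q-u_y)\,dt<0.\qquad\square$$

When $L_{z'}$ is strictly increasing, as in [1], the solutions in (iii) are $C^1$ by (i). Part (iii) therefore also holds in the piecewise $C^1$ class used there.

## 3. The critical curvature of a pumped-storage plant

Let $i(t)$ be a continuous natural inflow and $S=S_0+\int_0^ti-z$ the stored volume. Consider

$$H(t,z,z')=\begin{cases}h(S)\,z'&\text{if }z'\ge0,\\ m(S)\,z'&\text{if }z'\le0,\end{cases}\tag{3.1}$$

where $h,m$ are $C^2$, $0<h<m$, $H_{\min}<0<H_{\max}$, and (H2) holds. The round-trip efficiency is $h/m$. Write

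$$\alpha_h=h'/h,\qquad\alpha_m=m'/m,\qquad\Delta=\alpha_h-\alpha_m=(\log(h/m))'.$$

A subscript $0$ denotes evaluation at $S_0$.

**Theorem 3.** *Suppose that $\Delta\ne0$ at all reachable volumes. Let $\varepsilon$ be such that, along every schedule and for $\alpha\in\{\alpha_h,\alpha_m\}$,*

$$T\,(|i|+|z'|)\max\{|\alpha|,\,|\Delta'/\Delta|,\,|\alpha'/\Delta|\}\le\varepsilon\quad\text{a.e.}$$

*If $\delta:=(\varepsilon/\pi)\sqrt{m_0/h_0}<\pi/4$, then*

$$e^{-2\varepsilon}\,\frac{1-4\delta/\pi}{(1+\delta)^2}\le\frac{\Gamma}{\Gamma_0}\le e^{2\varepsilon}\,\frac{1+4\delta/\pi}{(1-\delta)^2},\qquad\Gamma_0=\frac{T|\Delta_0|}{4\sqrt{h_0m_0}}.\tag{3.2}$$

For a fixed plant with $\Delta_0\neq0$ one can take $\varepsilon=O(T)$ as $T\to0$, which gives (1.1).

**Proof.** (i) *An inequality of Opial type.* Partition $[0,T]$ into measurable sets $A_+$ and $A_-$. Put

$$\|f\|^2=h_0\int_{A_+}f^2+m_0\int_{A_-}f^2,\qquad\kappa=\frac{T}{4\sqrt{h_0m_0}}.$$

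We claim that every Lipschitz $Z$ vanishing at $0$ and $T$ satisfies

$$\Big|\int_{A_-}(Z^2)'\,dt\Big|\le\kappa\,\|Z'\|^2.\tag{3.3}$$

Let $Z_\pm(t)=\int_0^t\mathbf 1_{A_\pm}Z'$ and $\bar Z_\pm(t)=\int_0^t\mathbf 1_{A_\pm}|Z'|$. Since $Z_+(T)=-Z_-(T)$,

$$\int_{A_-}(Z^2)'=Z_-(T)^2+2\int_0^TZ_+Z_-'=\int_0^T(Z_+Z_-'-Z_-Z_+').$$

The absolute value of the last integral is at most

$$\int_0^T(\bar Z_+\bar Z_-)'=\int_{A_+}|Z'|\int_{A_-}|Z'|\le\sqrt{|A_+||A_-|}\;\|Z'\|_{L^2(A_+)}\|Z'\|_{L^2(A_-)}\le\frac T2\cdot\frac{\|Z'\|^2}{2\sqrt{h_0m_0}}.$$

This proves (3.3).

For equality, take $A_-=[t_1,t_1+T/2]$ with $t_1=\frac T4(1-\sqrt{h_0/m_0})$. Let $Z'$ equal $\sqrt{m_0}$ before $A_-$, $\sqrt{h_0}$ on $A_-$, and $-\sqrt{m_0}$ after it. Then $Z(T)=0$, $\|Z'\|^2=h_0m_0T$ and $\int_{A_-}(Z^2)'=T^2\sqrt{h_0m_0}/4$. Reversing time gives equality with the opposite sign.

(ii) *Reduction of the two forms.* Along a regular schedule let $A_\pm=\{\pm z'>0\}$. Let $(a,\alpha)$ be $(h,\alpha_h)$ on $A_+$ and $(m,\alpha_m)$ on $A_-$. Then $w=\lambda/a$ and $\lambda'=-\alpha z'\lambda$. Almost everywhere on each of the two sets, the integrand of $\mathcal N_z$ is

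$$\lambda\big[(\alpha'+\alpha^2)z'\zeta^2-2\alpha\zeta\zeta'\big]=-\frac{d}{dt}\big[\alpha(S)\lambda\zeta^2\big]+i\,\alpha'\lambda\zeta^2,$$

where the branch is held fixed in the differentiation. Add $\frac d{dt}[\alpha_h(S)\lambda\zeta^2]$, whose integral is zero, and substitute $Z=\sqrt{|\Delta|\lambda}\,\zeta$. Using also (2.2), we obtain

$$\mathcal N_z=\operatorname{sgn}(\Delta_0)\int_{A_-}(Z^2)'+\int_0^T\frac{i\,\alpha'}{|\Delta|}Z^2,\qquad\mathcal D_z=\int_0^T\frac{a}{|\Delta|}(Z'+cZ)^2,$$

where $c=\frac12\frac d{dt}\log(\lambda/|\Delta|)$.

(iii) *Estimates.* The hypothesis gives $|c|\le\varepsilon/T$ and $|i\alpha'/\Delta|\le\varepsilon/T$. It also shows that $h/|\Delta|$ and $m/|\Delta|$ stay within a factor $e^{2\varepsilon}$ of their initial values.

Wirtinger's inequality gives $\int Z^2\le T^2\|Z'\|^2/(\pi^2h_0)$. Hence $\|cZ\|\le\delta\|Z'\|$, and the second term of $\mathcal N_z$ has absolute value at most $(4\delta/\pi)\kappa\|Z'\|^2$. Moreover,

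$$e^{-2\varepsilon}(1-\delta)^2\|Z'\|^2\le|\Delta_0|\,\mathcal D_z\le e^{2\varepsilon}(1+\delta)^2\|Z'\|^2.$$

The upper bound in (3.2) now follows from (3.3). For the lower bound, use the equality case with the sign of $\Delta_0$, and the regular schedule whose control is $H_{\max}/2$ on $A_+$ and $H_{\min}/2$ on $A_-$. $\square$

## 4. Optimization algorithm

The algorithm of [1] builds a schedule $q_K$ for each $K$ and then adjusts $K$. Above the threshold, this procedure finds the global minimum.

Consider a plant (3.1) with (H3). Let $\Psi$ be $C^2$, with $\Psi''>0$ and curvature at least $\gamma>\Gamma$.

*Stage I: Construction of $q_K$.* For $p>0$, let $u^*(t,z,p)$ minimize

$$\Psi(P_d(t)-u)+p\,g(t,z,u),\qquad H_{\min}\le u\le H_s(t),\tag{4.1}$$

where now $g=\max\{u/h,u/m\}$. This function is uniformly convex in $u$, and its one-sided derivatives are locally Lipschitz in $(z,p)$. So $u^*$ is continuous, and locally Lipschitz in $(z,p)$. The function $g_z$ is locally Lipschitz in $(z,u)$, because both of its branches vanish at $u=0$. Hence the system

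$$z'=g(t,z,u^*),\qquad p'=-p\,g_z(t,z,u^*),\qquad z(0)=0,\quad p(0)=K\tag{4.2}$$

has a unique solution on $[0,T]$. Its first component $q_K$ depends continuously on $K$ in $C^1[0,T]$.

The second component is $p=K\lambda$, and (2.3) is the optimality condition for (4.1). Thus $q_K$ is the only schedule with $u\le H_s$ that satisfies (2.3) with constant $K$.

*Stage II: Calculation of $K$.*

**Corollary 4.** *Under these assumptions, $\beta(K)=q_K(T)$ is continuous and non-increasing, and $q_K$ is the unique solution of $(P)$ for the volume $\beta(K)$. For every feasible $b$, bisection on $\beta(K)=b$ yields schedules that converge in $C^1$ to the solution.*

**Proof.** Optimality and uniqueness follow from Theorem 2(iii). If $\beta(K_1)=\beta(K_2)$, then $q_{K_1}=q_{K_2}$ by uniqueness. The function $\lambda$ does not depend on the selection, since $\xi=0$ on the corner. So the same control minimizes (4.1) for $p=K_1\lambda$ and for $p=K_2\lambda$, and hence for every intermediate value. The level sets of the continuous function $\beta$ are therefore intervals, which makes $\beta$ monotone.

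By the uniform bounds on $\lambda$, the control is $H_s$ for small $K$ and $H_{\min}$ for large $K$. Thus $\beta$ is non-increasing and takes every feasible value. Convergence follows from the continuity of $K\mapsto q_K$. $\square$

## 5. Application to a hydrothermal problem

The plant in [1, Section 5] has the form (3.1) with $h(S)=BS$ and $m\equiv M$. Its data are

$$B\approx2.8405\times10^{-16},\qquad S_0=2.03904\times10^{11},\qquad i=1.01952\times10^7,\qquad T=24,$$

in units of m³, h and MW. The two cases considered there are $M_1=1.04\,h_0$ and $M_2=1.10\,h_0$. The power limits are not listed with these data, so we allow any values with $-1000\le H_{\min}<0<H_{\max}\le1000$.

Take $J=(-5\times10^8,5\times10^8)$. Then $2.034\times10^{11}\le S\le2.047\times10^{11}$, so $h<M$ and $|z'|\le1.74\times10^7$. Hence (H1) and (H2) hold. Here $\Delta=1/S$, and the maximum in Theorem 3 equals $1/S$. We may therefore take $\varepsilon=0.0033$, and

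$$\Gamma_0=\frac{T}{4S_0\sqrt{h_0M}}.$$

Formula (3.2) gives the following enclosures, in MW$^{-1}$.

| Case | Critical curvature |
|---|---|
| $M_1$ | $4.93\times10^{-7}\le\Gamma\le5.04\times10^{-7}$ |
| $M_2$ | $4.79\times10^{-7}\le\Gamma\le4.90\times10^{-7}$ |

The thermal cost in [1] is quadratic with $\Psi'(P)=16.5477+0.00659964\,P$, so $\Psi''/\Psi'\ge1/(P+2508)$. Its curvature exceeds $\Gamma$ whenever $0\le P_d\le1.9\times10^6$ MW. For every continuous demand in this range and every feasible volume, there is exactly one coordinated schedule. It is $C^1$ and is the global minimizer. Thus the exact extremals that the computations in [1] approximate are globally optimal for all such limits and demands.

The margin is wide because this reservoir is very large. For a given efficiency, $\Gamma_0$ is proportional to $T/(h_0S_0)$. Some restriction on the demand is nevertheless necessary. Since $\Gamma>0$, Theorem 2(iv) provides, for this same plant and this same quadratic cost, a continuous demand and a volume with a $C^1$ schedule that satisfies the condition of Theorem 1 and is not optimal.

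## 6. Conclusions and future perspectives

For one hydro-plant satisfying (H1) and (H2), the coordination condition characterizes the global minima when the curvature of the thermal cost is at least $\Gamma$. No smaller constant works for all data. For pumped storage under the hypotheses of Theorem 3, the leading term of $\Gamma$ is governed by the dependence of the round-trip efficiency on the stored volume.

The threshold is exact for the whole class of costs with a given curvature bound. A particular instance below it may still have a single coordinated schedule, and we do not classify such instances. Our proof also uses the order structure of a scalar state. Finding the corresponding threshold with bounds on the stored volume, or for several hydraulically coupled plants, is left open.
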